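# Feature-Free Solution of s-Rectangular Robust MDPs with Large State Spaces at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For $s$-rectangular robust MDPs with large state spaces, Chen and Huang (2024) prove sample complexity $\widetilde{\mathcal O}(\epsilon^{-7})$, assuming that given features approximate the entropy-regularized Q functions of all policies. Later work reaches $\widetilde{\mathcal O}(\epsilon^{-2})$, again with given features. We show that the approximator only has to exist. If some unknown class of pseudo-dimension $d$ approximates these Q functions, then $\widetilde{\mathcal O}(d)$ rows of the nominal kernel nearly dominate all the others. Sampling from these rows yields an approximate equilibrium with no features, no coverage assumption and no dependence on the number of states. For mixtures of $d_p$ kernels and effective horizon $H$, the leading term of the sample complexity is $\widetilde{\mathcal O}(d\,d_pH^3\epsilon^{-2})$. We prove that both this term and the approximation error are optimal up to logarithmic factors. General convex ambiguity sets cost at most one more factor $d_p$.

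## 1. Introduction

A robust Markov decision process (robust MDP) asks for the policy with the smallest worst-case cost over a set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). The set is $s$-rectangular if nature chooses separately at each state (Wiesemann et al., 2013). Dynamic programming then applies, provided the states can be enumerated.

For large state spaces, Chen and Huang (2024, Theorem 2) combine a linear kernel parameterization with linear approximation of the entropy-regularized Q function. They need $\mathcal O(\epsilon^{-7}\ln\epsilon^{-1})$ samples. Their constants involve the number of states, a distribution mismatch coefficient and a lower bound on transition probabilities. Satheesh et al. (2026) obtain $\mathcal O(\epsilon^{-5})$ for parameterized policies. Li et al. (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ for mixtures of finitely many kernels.

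**Table 1:** Results for large state spaces, each up to an approximation error. The last row gives the leading term for mixtures of $d_p$ kernels.

| Works | Samples | Approximator supplied | Evaluates transition probabilities | Shown optimal in |
|---|---|---|---|---|
| Chen and Huang (2024) | $\widetilde{\mathcal O}(\epsilon^{-7})$ | yes | yes | – |
| Satheesh et al. (2026) | $\mathcal O(\epsilon^{-5})$ | yes | yes | – |
| Li et al. (2026) | $\widetilde{\mathcal O}(\epsilon^{-2})$ | yes | no | $\epsilon$ |
| Corollary 1 | $\widetilde{\mathcal O}(d\,d_pH^3\epsilon^{-2})$ | **no** | yes | $d,d_p,H,\epsilon$ |

Each earlier method must be handed a good approximator. This raises our first question.

> ***Q1:*** *Is it enough that a good approximator exists, even if it is nonlinear and unknown?*

The exponent of $\epsilon$ cannot be improved further, which leaves the other parameters.

> ***Q2:*** *What is the optimal dependence on the dimensions, the horizon and the approximation error?*

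### 1.1. Our Contributions

**No Features:** Approximability of the regularized Q functions constrains the kernel itself (Proposition 1). It forces $\widetilde{\mathcal O}(d)$ rows to nearly dominate all rows, with only a logarithmic loss in the error (Proposition 2). Algorithm 1 finds the rows it needs by sampling.

**Cubic Horizon Dependence:** Algorithm 2 uses these rows to compute a policy and an adversarial kernel (Theorem 1, Corollary 1). Both the number of samples and the number of model evaluations have order $\epsilon^{-2}$, up to logarithms.

**Lower Bounds:** Theorem 2 matches the leading sample term for mixture ambiguity sets. It also matches the approximation error, and shows that unregularized Q functions would not suffice.

**Scope:** The method is a form of value iteration. It evaluates transition probabilities, as Chen and Huang (2024) do, and it restarts the simulator at states already visited. We do not improve their deterministic iteration complexity.

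### 1.2. Related Works

**Random Grids:** Weighting sampled states by transition densities goes back to Rust (1997) and Broadie and Glasserman (2004). Belomestny et al. (2025) obtain cost of order $H^9\epsilon^{-4}$ for non-robust finite-horizon problems with densities bounded above and below. Our weights truncate the balance heuristic of Veach and Guibas (1995).

**All-Policy Realizability:** Yin et al. (2022) grow a core set of state-action pairs using known features. Weisz et al. (2023) show that linear Q functions for all policies give a linear MDP, apart from states where actions hardly matter. That observation motivates Proposition 1, since entropy makes the policy matter at every state. Amortila et al. (2024) derive approximate low rank from coverage, whereas we derive coverage from approximation. Our cover number is modeled on the eluder dimension (Russo and Van Roy, 2013). Its analysis uses the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011).

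**Variance Reduction:** Algorithm 2 builds on the monotone variance-reduced value iteration of Sidford et al. (2018) and the multilevel method of Heinrich (1998). The total variance argument and the loop in our sample lower bound adapt Azar et al. (2013). The dyadic testing schedule in Algorithm 1 is an idea of Levin (1987).

## 2. Problem Settings

### 2.1. Robust MDP

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Let $c(s,a,y)\in[0,1]$ be the cost, $\rho$ the initial distribution, $\gamma\in(0,1)$ the discount factor, and $H=(1-\gamma)^{-1}$. Write $J_\rho(\pi,p)$ for the expected discounted cost of a stationary policy $\pi$ under a kernel $p$.

**Assumption 1.** *There is a compact convex $\Xi\subset\mathbb R^{d_p}$ such that $p_\xi(y|s,a)=\psi(s,a,y)^\top\xi$ is a kernel for each $\xi\in\Xi$. The ambiguity set $\mathcal P$ consists of the kernels that use some $\xi(s)\in\Xi$ at each state $s$.*

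If $\{p_\xi\}$ is itself $s$-rectangular, as in Chen and Huang (2024), it equals $\mathcal P$.

Fix a nominal kernel $\bar p=p_{\bar\xi}$ with $\bar\xi\in\Xi$, and a number $\kappa$ such that $p_\xi\le\kappa\bar p$ for all $\xi\in\Xi$. One can always arrange $\kappa\le2d_p$. Indeed, linear optimization over $\Xi$ finds at most $d_p$ points of $\Xi$ that express every other point with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008), and we may take $\bar\xi$ to be their average. Put
$$\ell=\min\{d_p,\ 1+\ln(\text{number of extreme points of }\Xi)\}.$$

We measure accuracy by
$$\mathrm{Gap}(\pi,p)=\max_{p'\in\mathcal P}J_\rho(\pi,p')-\min_{\pi'}J_\rho(\pi',p).$$
If $\mathrm{Gap}(\pi,p)\le\epsilon$, then $\pi$ is an $\epsilon$-optimal robust policy. The pair is also an $(\epsilon+\tau H\ln|\mathcal A|,\tau)$-Nash equilibrium in the sense of Chen and Huang (2024), for every $\tau\ge0$.

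We use three operations.

- A *sample* is a draw from $\rho$, or from $\bar p(\cdot|s,a)$ at a previously drawn $s$.
- An *evaluation* returns $\psi(s,a,y)$ and $c(s,a,y)$.
- A *local game* takes $Q(a,\xi)$, affine in $\xi$, and a tolerance $\vartheta$. It deterministically returns $x\in\Delta^{\mathcal A}$ and $v$ with
$$\max_\xi\sum_ax_aQ(a,\xi)\le v\le\min_{x'}\max_\xi\sum_ax'_aQ(a,\xi)+\vartheta.$$

A local game is a convex problem whose size does not depend on $|\mathcal S|$. The notation $\widetilde{\mathcal O}$ never hides $|\mathcal S|$, even inside a logarithm.

### 2.2. Entropy Regularized Q Functions

For $\tau>0$, define the nominal regularized values by
$$Q^\pi_\tau(s,a)=\sum_y\bar p(y|s,a)[c(s,a,y)+\gamma V^\pi_\tau(y)],$$
$$V^\pi_\tau(s)=\sum_a\pi(a|s)[Q^\pi_\tau(s,a)+\tau\ln\pi(a|s)].\tag{1}$$
The pseudo-dimension of a function class $\mathcal F$ is the VC dimension of the sets $\{(z,t):F(z)>t\}$, $F\in\mathcal F$. It is at most $d$ for the span of $d$ features.

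**Assumption 2.** *For some $\tau>0$ and some class $\mathcal F$ of pseudo-dimension at most $d\ge1$, every $Q_\tau^\pi$ is within $\zeta$ of a member of $\mathcal F$ in sup norm.*

We write $\omega=4\zeta/(\gamma\tau\ln|\mathcal A|)$ for the normalized error. Every nominal kernel of rank $d$ satisfies the assumption with $\zeta=0$.

Chen and Huang (2024) require a known linear class that works for all $\pi$, all $p\in\mathcal P$ and all $\tau\in[0,1]$. Their Q function also includes the first-step term $\tau\ln\pi(a|s)$. Letting a single $\pi(a|s)$ tend to zero shows that their error is finite only if the features span the indicator of $(s,a)$. Their literal hypothesis therefore forces tabular features, and implies Assumption 2 with the same $d$. Following Cen et al. (2022), we omit that term, so that $d$ can be small.

## 3. Feature-Free Algorithm

### 3.1. From Approximation to Coverage

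Write $\bar Pf(s,a)=\sum_y\bar p(y|s,a)f(y)$.

**Proposition 1.** *Under Assumption 2, there is a class $\mathcal G$ of $[-1,1]$-valued functions, of pseudo-dimension at most $d$, such that $\bar Pf$ is within $\omega$ of a member of $\mathcal G$ in sup norm whenever $\|f\|_\infty\le1$.*

**Definition 1.** *The cover number $m(\eta)$ is the largest length of a sequence of rows $p_k=\bar p(\cdot|s_k,a_k)$ satisfying*
$$\sum_y\Big(p_k(y)-\sum_{i<k}p_i(y)\Big)_+>\eta\quad\text{for every }k.$$

**Proposition 2.** *Let $\eta\in(0,1]$ and $R=\lceil2\log_2(36d/\eta)\rceil$. Under Assumption 2, if $\eta\ge20R\omega$, then $m(\eta)<9dR$.*

**Technical Novelty:** Each new row in Definition 1 exceeds the sum of its predecessors on some set of states. The running sum doubles there, so after a truncation these sets overlap only logarithmically often. All their signed combinations are therefore test functions of small sup norm. The images of these combinations fill a large volume, which a class of small pseudo-dimension cannot cover.

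### 3.2. Algorithms

Given rows $p_1,\dots,p_m$, let $\mu=\sum_ip_i$, and define the uncovered mass
$$u(s,a)=\mathbb E_{y\sim\bar p(\cdot|s,a)}\Big(1-\frac{\mu(y)}{\bar p(y|s,a)}\Big)_+,\qquad u(s)=\max_au(s,a).\tag{2}$$

**Algorithm 1** Cover Construction

**Inputs:** $\eta\in(0,1/4]$ and $\delta$. Let $\mathcal B=\{4\eta,8\eta,16\eta,\dots\}\cap(0,1]$.

**For** $m=0,1,2,\dots$:

1. Set $\delta_m=\delta/(8(m+1)^2)$, $N_b=\lceil\kappa|\mathcal B|b\eta^{-1}\ln(|\mathcal B|/\delta_m)\rceil$ and $M=(m+1)|\mathcal A|\sum_{b\in\mathcal B}N_b$.
2. For each $b\in\mathcal B$, draw $N_b$ states from each of $\rho,p_1,\dots,p_m$.
3. For each such $s$ and each $a$, estimate (2) from $\lceil12b^{-1}\ln(M/\delta_m)\rceil$ samples. Flag $(s,a)$ if the estimate exceeds $b/2$.
4. If nothing is flagged, output $p_1,\dots,p_m$. Otherwise let $p_{m+1}$ be the row of one flagged pair.

Fix the output. A *mesh of size $n$* consists of $n$ independent draws from each $p_i$. With $0/0=0$, define
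$$w_\xi(s,a,y)=\frac{p_\xi(y|s,a)}{\max\{\mu(y),\bar p(y|s,a)\}}\in[0,\kappa].$$
For a function $g(s,a,y)$, define the following functions of $(s,a,\xi)$:
$$Ig=\sum_y\mu(y)w_\xi\,g,\qquad\widehat Ig=\frac1n\sum_{y\in\text{mesh}}w_\xi\,g.$$
Thus one mesh gives unbiased estimates of $Ig$ for all $(s,a,\xi)$. For $f:\mathcal S\to\mathbb R$, put $\partial f(s,a,y)=f(y)-f(s)$.

For $\epsilon\in(0,1]$, we use $K=\lceil\log_2(2H/\epsilon)\rceil$, $T=\lceil3H\rceil$ and
$$r_j=2^{-j}H,\qquad\vartheta_j=\frac{r_j}{16H},\qquad\nu_j=\frac{\vartheta_j}{3K},\qquad\lambda_j=\frac{r_j}{1600H(H+r_j^2)},$$
$$\beta=\frac{\delta\epsilon}{64\kappa H^2(m+1)K(K+T)},\qquad L=\ell\ln\frac{36\kappa mH}{\nu_K}+\ln\frac{2|\mathcal A|}\beta.$$

**Algorithm 2** Multilevel Robust Value Iteration

**Initialize:** $U_0\equiv H$ and $\pi$ uniform. Every mesh is fresh.

**For** $j=0,\dots,K-1$:

1. Let $k=\min\{j,\lceil\log_2H\rceil\}$ and $z=c+\gamma\partial U_k$. With mesh size $\lceil2\kappa L/(\lambda_j\nu_j)\rceil$, set $B=\widehat I(z+4\lambda_jz^2)$.
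2. For $l=k,\dots,j-1$, with mesh size $\lceil2\kappa Lr_l^2/\nu_j^2\rceil$, add $\gamma\widehat I\partial(U_{l+1}-U_l)$ to $B$.
3. Let $V_0=U_j$. For $t=0,\dots,T-1$:
   - With mesh size $\lceil2\kappa Lr_j^2/\nu_j^2\rceil$, set $\widehat Q=\gamma V_t(s)+B+\gamma\widehat I\partial(V_t-U_j)+\vartheta_j$.
   - At each $s$, let $(x,v)$ solve the local game $\widehat Q(s,\cdot,\cdot)$ with tolerance $\vartheta_j$.
   - If $v<V_t(s)$, set $\pi(\cdot|s)=x$ and $V_{t+1}(s)=\max\{v,U_j(s)-r_j,0\}$. Otherwise keep the policy and value at $s$.
4. Set $U_{j+1}=V_T$.

**Output:** $\pi$.

The words "at each $s$" define functions and require no enumeration. We store only the meshes and the values at their points. To obtain a value or an action distribution at a new state, we replay the recursion at that state.

A second run produces the kernel $p$. It uses cost $1-c$, with $\xi$ as the minimizing player (initialized at $\bar\xi$) and $x$ as the maximizing player.

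### 3.3. Sample Complexity of Algorithms 1 and 2

The first result needs no approximation assumption.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon\in(0,1]$, $\eta\in(0,1/4]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs $m\le m(\eta)$ rows, and the two runs of Algorithm 2 satisfy*
$$\mathrm{Gap}(\pi,p)\le2\epsilon+24\kappa H^2\eta.$$
*On this event, the numbers of samples and evaluations are respectively*
$$\widetilde{\mathcal O}\Big(\frac{m\kappa\ell H^3}{\epsilon^2}+\frac{m^2\kappa|\mathcal A|}\eta\Big)\quad\text{and}\quad\widetilde{\mathcal O}\Big(\frac{|\mathcal A|(m\kappa\ell)^2H^6}{\epsilon^2}+\frac{m^3\kappa|\mathcal A|}\eta\Big).$$
*Each sample requires $\widetilde{\mathcal O}(H)$ local games. Computing the output at a new state takes $\widetilde{\mathcal O}(|\mathcal A|m\kappa\ell H^3\epsilon^{-2})$ evaluations, $\widetilde{\mathcal O}(H)$ local games and no samples.*

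**Proof Sketch of Theorem 1.** We replace uncovered transitions by self-loops, which changes every value by $\mathcal O(\kappa H^2\eta)$. The penalty $4\lambda_jz^2$ makes each estimated backup an upper bound, so the iterates certify the current policy against every adversary. Under the optimal policy, the discounted squared increments of the optimal value sum to $\mathcal O(H^2)$. The penalty therefore costs only a fraction of $r_j$, and each epoch halves the error. Appendix D gives the proof.

**Corollary 1** (Sample complexity). *Under Assumptions 1 and 2, let $R_0=\lceil2\log_2(864d\kappa H^2/\epsilon)\rceil$ and $\eta=\epsilon/(24\kappa H^2)+20R_0\omega$. With probability at least $1-\delta$,*
$$\mathrm{Gap}(\pi,p)\le3\epsilon+480R_0\,\kappa H^2\omega,$$
*and the number of samples is*
$$\widetilde{\mathcal O}\Big(\frac{d\kappa\ell H^3}{\epsilon^2}+\frac{d^2\kappa^2|\mathcal A|H^2}\epsilon\Big).$$

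*Proof.* If $\eta>1/4$, every pair satisfies the bound. Otherwise $R\le R_0$, so Proposition 2 gives $m(\eta)<9dR_0$. Apply Theorem 1. □

**Comparison with Existing Works:** The class $\mathcal F$ enters only through $\eta$, and nothing about it is needed when $\zeta=0$. The bounds contain no mismatch coefficient, minimum transition probability or feature covariance. For mixtures, where $\Xi$ is a simplex, $\kappa=d_p$ and $\ell\le1+\ln d_p$. For every $\Xi$ we can arrange $\kappa\ell\le2d_p^2$.

## 4. Lower Bounds

We allow a stronger oracle. An algorithm knows $\rho$ and $\Xi$, and may *inspect* any state $s$, which reveals all of $\psi(s,\cdot,\cdot)$ and $c(s,\cdot,\cdot)$. Its output policy at $s$ may use the collected data and an inspection of $s$. Algorithms 1 and 2 fit this model, with at most one inspection per sample.

**Theorem 2.** *Let $\gamma\ge1/2$, $\tau>0$, $|\mathcal A|=2$, and let $\kappa\ge1$ be an integer.*

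*(a) Let $d\ge4$ and $\epsilon\le10^{-4}$. Consider the instances in which $\Xi$ is the simplex in $\mathbb R^\kappa$ and Assumption 2 holds with $\zeta=0$. Any algorithm that returns an $\epsilon$-optimal robust policy with probability at least $0.9$ on each of them needs $\Omega(d\kappa H^3\epsilon^{-2})$ inspections in the worst case.*

*(b) Let $0<\omega\le1/(\kappa H)$. There are families with $d=5$, normalized error $\omega$ and arbitrarily large $|\mathcal S|$ with the following property. Any algorithm making at most $|\mathcal S|/8$ inspections has expected robust suboptimality at least $\kappa H^2\omega/48$ on some member.*

For mixtures with $\zeta=0$ and small $\epsilon$, the minimax complexity is therefore $\widetilde\Theta(d\,d_pH^3\epsilon^{-2})$. Part (b) shows that the approximation term of Corollary 1 is optimal in this model, up to a logarithm. The unregularized Q functions of that family lie exactly in a five-dimensional space, so Assumption 2 with $\tau=0$ would not suffice.

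## 5. Conclusion

When transition probabilities can be evaluated, the existence of a good approximator for regularized Q functions is enough to solve large $s$-rectangular robust MDPs. For mixture ambiguity sets, the leading sample term is minimax optimal. For general convex sets, a factor $\ell\le d_p$ remains between our bounds. We do not know whether the lower-order term or the horizon dependence of the evaluation count is optimal.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Amortila, P., Foster, D. J., Jiang, N., Krishnamurthy, A., and Mhammedi, Z. (2024). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. *ArXiv:2410.17904*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

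Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Belomestny, D., Schoenmakers, J., and Zorina, V. (2025). Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *Journal of Complexity*, 88.

Broadie, M. and Glasserman, P. (2004). A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 7.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70.

Chen, Z. and Huang, H. (2024). Accelerated policy gradient for s-rectangular robust MDPs with large state spaces. *ICML*.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14.

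Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.

Levin, L. A. (1987). One way functions and pseudorandom generators. *Combinatorica*, 7.

Li, M., Hu, Y., Kuhn, D., and Li, Y. (2026). Robust Markov decision processes on continuous state spaces. *ArXiv:2605.28706*.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, 65.

Satheesh, A., Chen, Z., Huang, F., and Huang, H. (2026). Provably efficient algorithms for s- and non-rectangular robust MDPs with general parameterization. *ArXiv:2602.11387*.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A*, 13.

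Shapley, L. S. (1953). Stochastic games. *PNAS*, 39.

Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 26.

Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. *ArXiv:1806.01492*.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.

Weisz, G., György, A., and Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*, 38.

Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. (2022). Efficient local planning with linear function approximation. *ALT*.

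# Appendix

## A. Supporting Lemmas

The *truncated game* moves from $(s,a,\xi)$ to $y$ with probability $\mu(y)w_\xi(s,a,y)\le p_\xi(y|s,a)$, at cost $c(s,a,y)$. With the remaining probability it stays at $s$ at zero cost. Write $J'_\rho$ for its objective, and
$$\mathcal T_{x,\xi}V(s)=\gamma V(s)+\sum_ax_a\,I(c+\gamma\partial V)(s,a,\xi)$$
for its backup. This operator is monotone, and $\mathcal T_{x,\xi}(V+C)=\mathcal T_{x,\xi}V+\gamma C$ for constants $C$.

We use the following standard fact (Shapley, 1953; Wiesemann et al., 2013). Consider a finite-state discounted game whose costs and transitions are bi-affine on compact convex action sets. Its min-max Bellman operator has a unique fixed point. The $\rho$-average of that fixed point equals both the min-max and the max-min value over stationary strategies. This applies to the original and truncated games. Let $V^*\in[0,H]^{\mathcal S}$ be the fixed point of the truncated game.

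**Lemma 1.** *With probability at least $1-\delta/2$, Algorithm 1 stops with $1\le m\le m(\eta)$ after $\widetilde{\mathcal O}(m^2\kappa|\mathcal A|/\eta)$ samples, and*
$$\sum_s(\rho+\mu)(s)\,u(s)\,\mathbb 1\{u(s)\ge4\eta\}\le2\eta/\kappa.\tag{3}$$

*Proof.* Consider a test at level $b$ with $n$ samples. By Chernoff's bounds, it flags a pair with $u\le b/4$ with probability at most $e^{-nb/12}$. It misses a pair with $u\ge b$ with probability at most $e^{-nb/8}$. Round $m$ has $M$ tests, so it makes such an error with probability at most $\delta_m$.

If $(\rho+\mu)\{s:u(s)\ge b\}>\eta/(\kappa|\mathcal B|b)$, Step 2 misses this set at level $b$ with probability at most $\delta_m/|\mathcal B|$. All these failures have total probability at most $\sum_m2\delta_m\le\delta/2$. Exclude them.

Every added row has uncovered mass above $b/4\ge\eta$, so $m\le m(\eta)$. Round $0$ always flags a pair, so $m\ge1$. At termination, $(\rho+\mu)\{u\ge b\}\le\eta/(\kappa|\mathcal B|b)$ for every $b\in\mathcal B$. Summing over the sets $\{b\le u<2b\}$ gives (3). Finally, each round uses $\widetilde{\mathcal O}((m+1)\kappa|\mathcal A|/\eta)$ samples. □

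**Lemma 2.** *If (3) holds, then $|J_\rho(\pi,p)-J'_\rho(\pi,p)|\le6\kappa\eta H^2$ for all $\pi$ and all $p\in\mathcal P$.*

*Proof.* Run the original chain. Mark a transition $(s,a)\to y$ with probability $(1-\mu(y)/\bar p(y|s,a))_+$. Unmarked transitions have law $\mu w_\xi$, so the games can be coupled until the first mark.

The probability of being at $s$ at time $t$ with no earlier mark is at most $\kappa(\rho+\mu)(s)$. A mark then occurs with probability at most $\kappa u(s)$. Splitting at $u(s)=4\eta$ and using (3), the first mark occurs at time $t$ with probability at most $\kappa(4\eta+2\eta)$. In that case the costs differ by at most $\gamma^tH$. Sum over $t$. □

**Lemma 3.** *Fix $s$ and a function $g$ with $|g|\le G$. Let $0<\nu\le G$, $0<\lambda\le1/G$, and $L\ge\ell\ln(18\kappa mG/\nu)+\ln(2|\mathcal A|/\beta)$. For a mesh of size $n\ge2\kappa L/(\lambda\nu)$, with probability at least $1-\beta$,*
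$$|\widehat Ig-Ig|\le\lambda I(g^2)+\nu\quad\text{for all }a,\xi.$$
*In particular, size $n\ge2\kappa LG^2/\nu^2$ gives error at most $2\nu$.*

*Proof.* Fix $a$, $\xi$ and a sign. The variables $X_y=\pm\lambda w_\xi g/\kappa$ at the mesh points are independent and lie in $[-1,1]$. Since $w_\xi^2\le\kappa w_\xi$, we have $\sum_y\mathbb EX_y^2\le n\lambda^2I(g^2)/\kappa$. Use $\mathbb Ee^X\le\exp(\mathbb EX+\mathbb EX^2)$ and Markov's inequality. Except with probability $e^{-L}$,
$$\pm(\widehat Ig-Ig)\le\lambda I(g^2)+\frac{\kappa L}{\lambda n}\le\lambda I(g^2)+\nu/2.$$
This inequality is affine in $\xi$. If $\ell<d_p$, a union bound over signs, actions and extreme points finishes the proof.

Otherwise, fix $a$. The ratios $p_\xi/\bar p$ lie in a sup-norm ball of radius $\kappa$ in a space of dimension at most $d_p$. With $\alpha=\nu/(6mG)$, they have an internal $\alpha$-net of size at most $(3\kappa/\alpha)^{d_p}$. Moving to the net changes $\widehat Ig$, $Ig$ and $\lambda I(g^2)$ by at most $\alpha mG$, $\alpha G$ and $\alpha G$. These sum to at most $\nu/2$, and a union bound over the nets applies.

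For the last claim, take $\lambda=\nu/G^2$. □

**Lemma 4.** *Let $0<\chi\le1/(2H)$ and $W=V^*-\chi(V^*)^2+3\chi H^2$. Let $x^*$ attain $\min_x\max_\xi\mathcal T_{x,\xi}V^*(s)$. Then $V^*\le W\le V^*+3\chi H^2$, and for all $\xi$,*
$$\mathcal T_{x^*,\xi}W(s)+\chi\gamma\sum_ax^*_a\,I\big((\partial V^*)^2\big)\le W(s).\tag{4}$$

*Proof.* The range of $W$ follows from $0\le V^*\le H$. Take one step of the truncated game from $s$ under $(x^*,\xi)$. Write $v=V^*(s)$, let $v'$ be $V^*$ at the next state, and put $\alpha=v-\mathcal T_{x^*,\xi}V^*(s)\ge0$. Then $v-\mathbb Ev'\le1+\alpha$, so
$$\mathbb E(v'-v)^2=\mathbb Ev'^2-v^2+2v(v-\mathbb Ev')\le\mathbb Ev'^2-v^2+2H(1+\alpha).$$
Since $(1-\gamma)v^2\le H$,
$$\gamma\mathbb E(v'-v)^2\le\gamma\mathbb Ev'^2-v^2+3H+2H\alpha.$$
The left side of (4) equals $v-\alpha-\chi\gamma\mathbb Ev'^2+3\gamma\chi H^2+\chi\gamma\mathbb E(v'-v)^2$. Using $H+\gamma H^2=H^2$, this is at most $W(s)-\alpha(1-2\chi H)\le W(s)$. □

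## B. Proof of Proposition 1

Put $b=\tau\ln|\mathcal A|/4$. For any $V$, let $Q_V(s,a)=\sum_y\bar p(y|s,a)[c(s,a,y)+\gamma V(y)]$, and let $A_V(s)$ be its average over actions. Let $V^\circ$ be the fixed point of the contraction $V\mapsto A_V-2b$.

Given $\|f\|_\infty\le1$, set $V=V^\circ+bf$. Then $|V-A_V+2b|\le(1+\gamma)b$, so
$$A_V(s)-4b\le V(s)\le A_V(s).$$
The continuous function $x\mapsto\sum_ax_a[Q_V(s,a)+\tau\ln x_a]$ equals $A_V(s)-4b$ at the uniform distribution. It is at least $A_V(s)$ at some vertex. It therefore equals $V(s)$ at some distribution, which we call $\pi(\cdot|s)$.

Thus $V$ solves (1) for this $\pi$. The solution is unique, so
$$Q^\pi_\tau=Q_{V^\circ}+\gamma b\,\bar Pf.$$
Let $\mathcal G$ consist of the functions $(F-Q_{V^\circ})/(\gamma b)$, $F\in\mathcal F$, clipped to $[-1,1]$. Subtracting a fixed function, positive scaling and clipping do not increase pseudo-dimension. Since $|\bar Pf|\le1$, some member of $\mathcal G$ is within $\zeta/(\gamma b)=\omega$ of $\bar Pf$. □

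## C. Proof of Proposition 2

Suppose Definition 1 has a sequence of length $m=9dR$, with pairs $z_k=(s_k,a_k)$. Since $R\ge11$,
$$\log_2(4m/\eta)=\log_2(36d/\eta)+\log_2R\le R.\tag{5}$$

**Sets with small overlap.** Put $\mu_k=\sum_{i\le k}p_i$, $\theta=\eta/2$, and
$$E_k=\{y:\ p_k(y)>\mu_{k-1}(y),\ \ p_k(y)>\theta\mu_m(y)/m\}.$$
The second condition discards $p_k$-mass at most $\theta$. Hence the matrix $X_{ik}=p_i(E_k)$ satisfies
$$X_{kk}>\theta+\sum_{i<k}X_{ik}.\tag{6}$$
Suppose $y$ lies in $r\ge1$ of the sets. At the first one, $\mu_k(y)>\theta\mu_m(y)/m$. At each later one, $\mu_k(y)$ more than doubles. So $2^{r-1}\theta/m<1$, and $r\le R$ by (5).

Consequently, for $\sigma\in\mathcal C=[-1,1]^m$, the function $f_\sigma=R^{-1}\sum_k\sigma_k\mathbb 1_{E_k}$ satisfies
$$\|f_\sigma\|_\infty\le1,\qquad(X\sigma)_i=R\,\bar Pf_\sigma(z_i).\tag{7}$$

**Lower bound on volume.** Let $x_i^\top$ be row $i$ of $X$, and let $\Lambda_k=\theta^2\mathrm{Id}+\sum_{i\le k}x_ix_i^\top$. By (6), $X_{kk}^2>(\Lambda_{k-1})_{kk}$. Cauchy–Schwarz then gives
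$$x_k^\top\Lambda_{k-1}^{-1}x_k\ge X_{kk}^2/(\Lambda_{k-1})_{kk}>1.$$
The determinant more than doubles at every step, so $\det(\theta^2\mathrm{Id}+XX^\top)=\det\Lambda_m>(2\theta^2)^m$.

The volume of the zonotope $Z=X\mathcal C+\theta\mathcal C$ is $2^m$ times the sum of the absolute $m\times m$ minors of $[X\ \ \theta\,\mathrm{Id}]$ (Shephard, 1974). By Cauchy–Binet, the squares of these minors sum to the determinant above. Therefore
$$\mathrm{vol}(Z)>(2\sqrt2\,\theta)^m.\tag{8}$$

**Upper bound on volume.** Let $\alpha=\eta/(20R)\ge\omega$. Consider the points $(z_i,t)$, where $t\in[-1,1]$ is a multiple of $\alpha$. There are at most $41mR/\eta$ of them. A set system of VC dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points (Sauer, 1972). So the class $\mathcal G$ of Proposition 1 has at most $(42mR/\eta)^d$ traces here.

Functions with the same trace differ by at most $\alpha$ at every $z_i$. By (7), that many cubes of radius $R(\alpha+\omega)\le\theta/5$ cover $X\mathcal C$. The concentric cubes of radius $1.2\,\theta$ cover $Z$. Comparing with (8) and using (5),
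$$m\log_2(\sqrt2/1.2)<d\log_2(42mR/\eta)\le d\,[R+\log_2(10.5R)]\le2dR.$$
Since $\log_2(\sqrt2/1.2)>2/9$, this gives $m<9dR$, a contradiction. □

## D. Proof of Theorem 1

Condition on the event of Lemma 1, and consider the first run of Algorithm 2. In epoch $j$, the update rule ensures at every state that
$$\max\{U_j-r_j,0\}\le V_{t+1}\le V_t\le U_j\le H.\tag{9}$$

**Step 1: Good states.** Each integrand is fixed before its mesh is drawn. We have $|z|\le1+\gamma H=H$ and $\lambda_j\le1/(3200H)$. Hence $g=z+4\lambda_jz^2$ satisfies $|g|\le2|z|$. Lemma 3, with $G=2H$, gives
$$Iz-\nu_j\le\widehat Ig\le Iz+8\lambda_jI(z^2)+\nu_j.$$
By (9), $|\partial(U_{l+1}-U_l)|\le r_l$ and $|\partial(V_t-U_j)|\le r_j$. So Lemma 3 bounds the error of every other estimate by $2\nu_j$.

At a fixed state, each of these at most $K(K+T)$ statements fails with probability at most $\beta$. Call a state *good* if all hold, and *bad* otherwise. Put $\epsilon_0=\epsilon/16$. The measure $\rho+\mu$ has mass $m+1$. Markov's inequality gives, with probability at least $1-\delta/4$,
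$$(\rho+\mu)(\text{bad states})\le\epsilon_0/(\kappa H^2).\tag{10}$$
Assume (10). In the truncated game, a good state then moves to a bad one with probability at most $\epsilon_0/H^2$.

The integrands telescope:
$$z+\gamma\sum_{l=k}^{j-1}\partial(U_{l+1}-U_l)+\gamma\partial(V_t-U_j)=c+\gamma\partial V_t.$$
The additive errors total at most $3K\nu_j=\vartheta_j$. At a good state, with $x^*$ as in Lemma 4, the local game therefore returns $(x,v)$ with
$$\max_\xi\mathcal T_{x,\xi}V_t(s)\le v\le\max_\xi\Big[\mathcal T_{x^*,\xi}V_t(s)+8\lambda_j\sum_ax_a^*I(z^2)\Big]+3\vartheta_j.\tag{11}$$

**Step 2: The values certify the policy.** We claim that the current policy always satisfies
$$\max_\xi\mathcal T_{\pi(\cdot|s),\xi}V_t(s)\le V_t(s)\quad\text{at every good }s.$$
This holds initially because $U_0\equiv H$. If $s$ is updated, it follows from (11), $V_{t+1}\le V_t$ and $v\le V_{t+1}(s)$. Otherwise it follows from monotonicity.

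Let $\overline V$ equal $V_t$ on good states and $H$ on bad states. At a good state,
$$\mathcal T_{\pi(\cdot|s),\xi}(\overline V+\epsilon_0)(s)\le V_t(s)+\epsilon_0/H+\gamma\epsilon_0=\overline V(s)+\epsilon_0.$$
At a bad state the left side is at most $H+\gamma\epsilon_0$, so the same final bound holds. Iterating gives
$$V^*\le\overline V+\epsilon_0,\qquad\max_pJ'_\rho(\pi,p)\le\rho^\top\overline V+\epsilon_0.\tag{12}$$

**Step 3: Each epoch halves the error.** We prove by induction that $U_j\le V^*+r_j$ on good states. This is clear for $j=0$. Assume it up to $j$, and abbreviate $r=r_j$, $\lambda=\lambda_j$ and $\vartheta=\vartheta_j$.

By induction and (12), $E=U_k-V^*$ lies in $[-\epsilon_0,r_k]$ on good states. Also $r_k\le\max\{r,1\}$, and $|E|\le H$ everywhere. At a good state,
$$I\big((\partial E)^2\big)\le(r_k+\epsilon_0)^2+4\epsilon_0\le2r^2+3.$$
Since $z=c+\gamma\partial V^*+\gamma\partial E$,
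$$8\lambda I(z^2)\le24\lambda\gamma\,I\big((\partial V^*)^2\big)+\lambda(48r^2+96).\tag{13}$$
Take $W$ from Lemma 4 with $\chi=24\lambda$, and put
$$\sigma=\lambda(48r^2+96)+3\vartheta+\epsilon_0/H,\qquad C_t=H\sigma+\gamma^tr.$$

We claim that $V_t\le W+C_t$ on good states. This holds at $t=0$ because $W\ge V^*$. If it holds at $t$, then at a good state
$$\mathcal T_{x^*,\xi}V_t(s)\le\mathcal T_{x^*,\xi}W(s)+\gamma C_t+\epsilon_0/H.$$
Combining (11), (13) and (4) gives $v\le W(s)+\gamma C_t+\sigma=W(s)+C_{t+1}$. Whether or not $s$ is updated,
$$V_{t+1}(s)\le\max\{v,U_j(s)-r,0\}\le\max\{v,V^*(s)\},$$
which proves the claim.

Since $j<K$, we have $r>\epsilon/2$, so $\epsilon_0\le r/8$. Also $\gamma^T\le e^{-3}$. On good states,
$$U_{j+1}-V^*\le72\lambda H^2+C_T\le168\lambda H(H+r^2)+\frac{3r}{16}+\frac r8+e^{-3}r<\frac r2.$$
This completes the induction.

**Step 4: The gap.** By (10), (12) and $r_K\le\epsilon/2$,
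$$\max_pJ'_\rho(\pi,p)\le\rho^\top V^*+\epsilon/2+2\epsilon_0\le\rho^\top V^*+\epsilon.$$
Let $J^*$ be the value of the original game. Applying Lemma 2 twice gives
$$\max_{p'}J_\rho(\pi,p')\le J^*+\epsilon+12\kappa\eta H^2.$$
Lemmas 2–4 and Steps 1–3 hold for any cost in $[0,1]$. Their estimates are uniform in $(x,\xi)$, and none uses which variable is the minimizer. The second run therefore gives $\min_{\pi'}J_\rho(\pi',p)\ge J^*-\epsilon-12\kappa\eta H^2$. Subtracting proves the gap bound. The total failure probability is at most $\delta/2+2\cdot\delta/4$.

**Step 5: Complexity.** Put $N=m\kappa\ell$. In epoch $j$, the numbers of mesh points are as follows.

- Line 1 uses $\widetilde{\mathcal O}(N(H^3r_j^{-2}+H^2))$.
- Level $l$ of line 2 uses $\widetilde{\mathcal O}(NH^2r_l^2r_j^{-2})$, and occurs only when $r_l\le1$.
- Line 3 uses $\widetilde{\mathcal O}(NH^3)$ in total.

Summing over epochs and adding Lemma 1 gives the sample bound.

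Computing $U_l$ at a new state replays the epochs before $l$. This takes at most $KT$ local games and $\widetilde{\mathcal O}(|\mathcal A|NH^3(1+r_l^{-2}))$ evaluations. Points of line 1 need $U_k$, where $r_k>1/2$. Points of level $l$ need $U_l$ and $U_{l+1}$. Points of line 3 need at most the full recursion. In each case, the number of points times the cost per point is $\widetilde{\mathcal O}(|\mathcal A|N^2H^6\epsilon^{-2})$. Finally, computing $\mu$ at a sampled state takes $m$ evaluations, which gives the remaining term. □

## E. Proof of Theorem 2

**Part (a).** Let $M=\lfloor(d-2)/2\rfloor$. For each $i\le M$, create a root $x_i$, a hub $h_i$, and blocks $B_{i1},\dots,B_{i\kappa}$ of $N$ states each. Add absorbing states $\bot$ and $\star$ with costs $0$ and $c_\star$. Let $\rho$ be uniform on the roots.

- At $x_i$, action 1 leads to $h_i$ at cost $0$. Action 2 leads to $\star$ at cost $c_\star$.
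- The hub costs $1$ and moves according to $\sum_k\xi_k\mathrm{Unif}(B_{ik})$.
- A block state costs $0$. It moves to $h_i$ if it is *live*, and to $\bot$ otherwise.

Take $\bar\xi$ uniform. The state-action pairs fall into $2M+2\le d$ classes with identical costs and nominal rows. The indicators of these classes give Assumption 2 with $\zeta=0$.

If $q$ is the largest live fraction among the blocks of $h_i$, the robust value of action 1 is $G(q)=\gamma/(1-\gamma^2q)$. For $q\ge\gamma$ we have $G'(q)\ge H^2/72$. Put $\alpha=1152\epsilon/H^2\le1/(2H)$. Then $G(\gamma+\alpha)-G(\gamma)\ge16\epsilon$. Choose $Hc_\star$ to be the midpoint of these two values.

Independently for each $i$, let $\theta_i=0$ with probability $1/2$, and otherwise let $\theta_i$ be uniform on $\{1,\dots,\kappa\}$. Make each state of $B_{ik}$ live independently with probability $\gamma+\alpha\mathbb 1\{\theta_i=k\}$. Call action 1 correct if $\theta_i=0$, and action 2 correct otherwise.

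For large $N$, with probability at least $0.99$ the wrong action loses at least $7\epsilon$ at every root. Let $W$ be the output's probability of the wrong action, averaged over the roots. An algorithm with the stated guarantee has $\mathbb EW\le1/7+0.11<0.26$.

Suppose it makes at most $n$ inspections, and let $n_{ik}$ count the distinct states inspected in $B_{ik}$. Let $\mathbb P_{ik}$ be the law of its transcript given $\theta_i=k$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{i0}\|\mathbb P_{ik})\le\frac{\alpha^2\,\mathbb E_{i0}n_{ik}}{(\gamma+\alpha)(1-\gamma-\alpha)}\le4H\alpha^2\,\mathbb E_{i0}n_{ik}.$$
Since $\mathbb P(\theta_i=0)=1/2$, we have $\sum_{i,k}\mathbb E_{i0}n_{ik}\le2n$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $(i,k)$ is at most $\sqrt{4H\alpha^2n/(M\kappa)}$. Inspecting a root reveals nothing about the instance, so
$$\mathbb EW\ge\tfrac12\Big(1-\sqrt{4H\alpha^2n/(M\kappa)}\Big).$$
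Hence $n\ge M\kappa/(20H\alpha^2)=\Omega(d\kappa H^3\epsilon^{-2})$.

**Part (b).** Create $N$ roots $x_i$, private states $y_{i1},y_{i2}$ for each root, and an absorbing sink. The sink costs $1$ and all other states cost $0$. Let $\rho$ be uniform on the roots.

Put $t_0=\omega/2$ and $\Xi=\{(1-t,t):t_0\le t\le\kappa t_0\}$, with nominal value $t_0$. From $(x_i,a)$, the chain moves to $y_{ia}$ with probability $t$, and otherwise to a draw from $\rho$. Independently for each root, one uniformly chosen private state is a trap that leads to the sink. The other leads to a draw from $\rho$. The optimal robust value is $0$.

Split the state-action pairs into five classes: trap actions at roots, other root actions, trap states, other private states, and the sink. On each of the last three, $Q^\pi_\tau$ is constant. On each of the first two, it varies only through the policy's entropy at the private state. It is therefore within $\zeta=\gamma t_0\tau(\ln2)/2$ of a constant. Assumption 2 holds with $d=5$ and normalized error $2t_0=\omega$.

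With at most $|\mathcal S|/8\le N/2$ inspections, at least half of the roots have no inspected private state. Their traps remain uniform given the transcript, and the roots' own rows reveal nothing. The average probability $W$ of a trap action therefore satisfies $\mathbb EW\ge1/4$.

Let nature use $t=\kappa t_0\le1/(2H)$ everywhere. The resulting cost $v$ satisfies $v\ge\gamma(1-t)v+\gamma^2tWH$, so
$$v\ge\frac{\gamma^2tWH}{1-\gamma+t}\ge\frac{tWH^2}6.$$
Thus $\mathbb Ev\ge\kappa\omega H^2/48$, and some instance attains at least this expectation. □
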